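# Selective inference on one network with bounded edges of unknown distribution: a threshold in degree and latent dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for mean connectivities between communities estimated from the same network. The network has $n$ nodes and independent edges in $[0,1]$, with means at most $\rho$, variances of order $\rho$, and otherwise unknown distributions. The rows of its mean matrix have covering dimension at most $D$, where $D>2$. For communities of size proportional to $n$, we construct intervals with asymptotically exact selective coverage and length of order $\sqrt\rho/n$, the order available for fixed communities. Up to logarithmic factors, they are valid for degrees $n\rho$ below $n^{1/2+2/D}$ when the selection rule is suitably stable, and below $n^{1/2+1/(D+2)}$ for every rule. The first exponent is sharp. Above it, in directed binary networks, no procedure that detects weak communities has valid simultaneous intervals of this length. For dense networks the critical dimension is four.

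## 1 Introduction

A network is often summarized by dividing its nodes into *communities* and reporting the mean connectivity within and between them. Usually one network serves both purposes. The communities then fit the noise, and classical confidence intervals under-cover.

Ancell, Witten and Kessler (2025) address this by splitting the network into a train and a test network on the same nodes, using data thinning (Neufeld et al., 2024) or data fission (Leiner et al., 2025). They allow arbitrary edge means, but the edge family must be known, and their asymptotic theory requires a dense network. For binary networks their guarantee concerns a surrogate, which in general differs from the mean connectivity. The source of the difficulty is that a Bernoulli variable cannot be thinned (Dharamshi et al., 2025).

Other work leaves these gaps open. The simultaneous intervals of Auerbach, Auerbach and McKenzie (2026) allow bounded edges of any distribution, but are longer than intervals for fixed communities by a factor of order $\sqrt n$. Perry, Panigrahi and Witten (2026) avoid distributional assumptions when selection depends on a score of fixed dimension. Chen et al. (2021) and Wang and Wang (2026) split networks in order to choose a model.

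This paper replaces knowledge of the edge distribution by a latent dimension $D$, as in a graphon or latent space model. Let $d=n\rho$ be the degree scale. We assume independent edges in $[0,1]$ with variances of order $\rho$, and communities of size proportional to $n$.

- **Below $d=n^{1/2+2/D}$**, we obtain asymptotically exact selective intervals of length $O(\sqrt\rho/n)$ for the mean connectivity itself (Theorem 1). The selection rule must be stable. When $d$ is below the threshold by a power of $n$, vanishing added noise achieves this for iterative and criterion-based methods. Below $d=n^{1/2+1/(D+2)}/\log^2n$, any rule may be used.
- **Above $d=n^{1/2+2/D}$**, every procedure that detects weak communities in directed binary networks pays a factor of order $d/n^{1/2+2/D}$ in length, whether or not it splits the data (Theorem 2). Our estimator attains this factor up to logarithms.

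For dense $\beta$-Hölder graphons on $[0,1]$ with arbitrary latent positions, the transition occurs at $\beta=1/4$.

The construction rests on an identity which shows that the selection bias involves the edge distribution only through its mean and variance. We estimate the variances from matched nodes. An elbow at $1/4$ is classical for quadratic functionals and for variance estimation with *observed* covariates (Bickel and Ritov, 1988; Wang et al., 2008). Here the positions are latent. We borrow the product of two independent pilots from double cross-fitting (Newey and Robins, 2018), and the averaging of similar rows from Zhang, Levina and Zhu (2017). Our notion of dimension follows Lovász and Szegedy (2010), and our notion of stability follows Bassily et al. (2016); see also Zrnic and Jordan (2023). The lower bound combines the non-identifiability of Bernoulli mixtures (Barber, 2020) with an integration by parts akin to tracing arguments in privacy (Dwork et al., 2015).

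Section 2 outlines the strategy, and Sections 3–5 carry out its three steps. Section 6 contains a discussion. The Supplement gives the proofs and treats undirected networks.

## 2 Setting and strategy

In the main text the network is directed, with adjacency matrix $A$. We write $e=(i,j)$ for a dyad and $M=\mathrm E[A]$. The $i$th row of $M$ is $M_i$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

**Assumption 1.** The $A_e\in[0,1]$ are independent, and $M_e\le\rho$ for a known $\rho\in[1/n,1]$. For every $r\in(0,1]$, the rows of $M$ can be covered by $Lr^{-D}$ balls of radius $r\rho\sqrt n$.

**Assumption 2.** $\operatorname{Var}(A_{ij})\ge c_0\rho$ for $i\ne j$.

Each edge may have its own distribution. If $M_{ij}=\rho f(x_i,x_j)$, with unobserved $x_i\in[0,1]^q$ and a $\beta$-Hölder function $f$ into $[0,1]$, $\beta\le1$, then the covering condition holds with $D=q/\beta$. Random positions are conditioned upon. Block models with a fixed number of blocks satisfy the condition for every $D$. Because it weakens as $D$ grows, we take $D>2$ throughout. Define
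$$\Xi:=\frac{d}{n^{1/2+2/D}} .$$

**Algorithm 1.**

I. Hold out some dyads, and randomize the others to obtain a binary train network $Y$. Use the held-out dyads to correct $A$, which gives a test network $A^{(\mathrm{te})}$.

II. Use $Y$ to select communities and a parameter $\theta$.

III. Estimate $\theta$ and a standard error from $A^{(\mathrm{te})}$.

We seek coverage conditional on $Y$ and on the selection, in the spirit of Fithian, Sun and Taylor (2014). The constants $D,L,c_0$, and $K,\gamma$ below, are fixed. Everything else may vary with $n$, so the results are uniform over the model.

## 3 Step I: constructing train and test networks

### 3.1 The train network

Fix $\gamma\in(0,1/3)$. For $x\in[0,1]$ and $y\in\{0,1\}$, let
$$p(1\mid x)=\gamma\rho+(1-2\gamma)x,\qquad p(0\mid x)=1-p(1\mid x),\qquad \zeta(x,y)=\frac{(1-2\gamma)(2y-1)}{p(y\mid x)}.$$
Independently assign each dyad to a fold $F_e$. It equals $1$, $2$ or $3$ with probability $\gamma$ each, and $0$ otherwise. Independently across dyads, draw $Y_e\sim p(\cdot\mid A_e)$ on fold 0 and $Y_e\sim p(\cdot\mid0)$ elsewhere. For binary edges and $\rho=1$, the operation on fold 0 is Bernoulli fission.

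**Proposition 1.** *Let $A_e$ have any distribution on $[0,1]$, and let $Y_e\sim p(\cdot\mid A_e)$. For every bounded function $g$,*
$$\mathrm E[\zeta(A_e,Y_e)g(A_e)\mid Y_e]=\zeta(M_e,Y_e)\,\mathrm E g(A_e). \tag{1}$$
*Moreover, for all constants $a,a'$,*
$$\mathrm E[A_e-\zeta(A_e,Y_e)(A_e-a)(A_e-a')\mid Y_e]=M_e-\zeta(M_e,Y_e)(M_e-a)(M_e-a'). \tag{2}$$

If $a$ and $a'$ are replaced by independent pilot estimates of $M_e$, only their *biases* enter (2). The pilots may therefore be noisy.

### 3.2 The test network

Let $X_e=A_e\mathbf 1\{F_e=1\}/\gamma$, and fix an integer $m$. A *matching* is a doubly stochastic matrix $W$ whose $i$th row is uniform on a set $N_i\not\ni i$ with $m\le|N_i|\le2m$. We choose $\hat W$ to maximize
$$\sum_{i,i'}W_{ii'}\langle X_i,X_{i'}\rangle \tag{3}$$
over one of two families.

- **Flow matching** uses all matchings with $|N_i|=m$. This is a minimum-cost flow problem, solvable in polynomial time.
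- **Cluster matching** uses partitions of the nodes into groups of $m+1$ to $2m+1$ nodes, with $N_i$ the rest of the group of $i$. We require $\sum_{i\in G}X_{ij}\le\Lambda:=(2m\rho+10\log n)/\gamma$ for every group $G$ and column $j$. If no partition meets this requirement, we drop it.

Let $P_{ij}$ be the average of $A_{i'j}$ over those $i'\in N_i$ with $F_{i'j}=2$. Define $P'_{ij}$ likewise from fold 3. Set both to zero if either average has fewer than $\gamma m/2$ terms. The test network is
$$A^{(\mathrm{te})}_e:=A_e-\mathbf 1\{F_e=0\}\,\zeta(A_e,Y_e)(A_e-P_e)(A_e-P'_e).$$

Let $\mathcal G=\sigma(F,X)$. The pilot biases are $\Delta=\mathrm E[P\mid\mathcal G]-M$ and $\Delta'=\mathrm E[P'\mid\mathcal G]-M$. Write $H^2=\|\Delta\|^2+\|\Delta'\|^2$.

**Proposition 2.** *Under Assumption 1, if $\log^2n\le m\le\sqrt n$, then $H^2\le C\rho n^{3/2}h_n$ with probability tending to one. Here $C$ is a constant, and*
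$$h_n=\Xi m^{2/D}+\begin{cases}\sqrt{\log n}&\text{for flow matching,}\\[2pt] \sqrt{\log^3n/m}+(1+m\rho)\log n/\sqrt n&\text{for cluster matching.}\end{cases}$$

**Remark 1.** In a dense network, Theorem 1(a) will need $H^2/n^2=o(n^{-1/2})$. For a $\beta$-Hölder graphon on $[0,1]$, the minimax mean squared error for $M$ is this small only when $\beta>1/3$ (Gao, Lu and Zhou, 2015). We reach $\beta>1/4$ because the variance of the pilots does not enter $H$.

## 4 Step II: selecting the parameter

A *rule* is a possibly randomized function of $Y$. It returns labels $\hat z\in\{1,\dots,K\}^n$, with community sizes $n_k\ge c_0n$, and a unit vector $u\in\mathbb R^{K\times K}$. Following Ancell et al. (2025), we define
$$B_{k\ell}=\frac1{n_kn_\ell}\sum_{\hat z_i=k,\ \hat z_j=\ell}M_{ij},\qquad \theta=\sum_{k,\ell}u_{k\ell}B_{k\ell}=\sum_ew_eM_e,$$
where $w_{ij}=u_{\hat z_i\hat z_j}/(n_{\hat z_i}n_{\hat z_j})$. True communities need not exist.

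A rule is **$\kappa$-stable** if changing one entry of $Y$ changes the law of its output by at most $\kappa/\sqrt d$ in total variation. Two standard devices produce such rules (Hardt and Price, 2014; McSherry and Talwar, 2007).

**Proposition 3.**

*(a) Suppose a rule sees $Y$ only through $T$ adaptively chosen products $Yv$ or $Y^\top v$ with $\|v\|_\infty\le1$, each perturbed by independent $\mathcal N(0,s^2dI_n)$ noise. Then it is $\sqrt T/(2s)$-stable.*

*(b) Suppose a criterion $Q(z,Y)$ changes by at most one when an entry of $Y$ changes. Draw $\hat z$ from a fixed set of labelings with probability proportional to $\exp\{\kappa Q(z,Y)/(2\sqrt d)\}$, and let $u$ depend only on $\hat z$. This rule is $\kappa$-stable. With probability at least $1-e^{-n}$,*
$$Q(\hat z,Y)\ge\max_zQ(z,Y)-2(1+\log K)\,n\sqrt d/\kappa .$$

Power iteration and variational or pseudo-likelihood updates are built from products as in (a). For a sign vector $v$, each coordinate of $Yv$ already has sampling noise of order $\sqrt d$. When $\kappa$ may grow like a power of $n$, we can therefore take polynomially many steps while adding noise of smaller order. Likewise, when $\kappa\to\infty$ the loss in (b) is small compared with $n\sqrt d$, the scale of the noise in cut sizes, maximized over cuts.

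## 5 Step III: inference on the selected parameter

### 5.1 Networks below the threshold

Let $\phi_{1-\alpha/2}$ be the $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$, and define
$$\hat\theta=\sum_ew_eA^{(\mathrm{te})}_e,\qquad \hat\sigma^2=\sum_ew_e^2\big(A^{(\mathrm{te})}_e-P_e\big)^2 .$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, together with one row of the following table.*

| | Rule | Matching | $m$ | Degree |
|---|---|---|---|---|
| (a) | $\kappa$-stable, $1\le\kappa\le n^{1/8}$ | cluster | $\lceil\kappa^2\log^4n\rceil$ | $\Xi\kappa^3\log^4n\to0$ |
| (b) | $(1/\log n)$-stable | flow | $\lceil\log^2n\rceil$ | $\Xi\log n\to0$ |
| (c) | arbitrary | cluster | $\lceil n^{2/(D+2)}\rceil$ | $d\le n^{1/2+1/(D+2)}/\log^2n$ |

*Then $\hat\sigma\asymp\sqrt\rho/n$ with probability tending to one, and*
$$\mathrm P\big(\theta\in[\hat\theta\pm\phi_{1-\alpha/2}\,\hat\sigma]\ \big|\ Y,\hat z,u\big)\overset{\mathrm p}{\longrightarrow}1-\alpha .$$
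*In case (a), even without Assumption 2 and the degree condition,*
$$\hat\theta-\theta=O_p\Big(\frac{\sqrt\rho}{n}\big(1+\Xi\kappa^3\log^4n\big)\Big). \tag{4}$$

Cases (a) and (b) do not require knowledge of $D$ or $L$. When $D<4$, they cover every density, from bounded degree to $\rho=1$, and $\kappa$ in (a) may grow like a small power of $n$.

**Remark 2.** Suppose instead that fold 1 yields an estimator $\hat M\in[0,\rho]^{n\times n}$ with $\max_e|\hat M_e-M_e|=o_p(\rho^{1/2}n^{-1/4})$. With $P=P'=\hat M$, the coverage and length statements of Theorem 1 hold under Assumptions 1 and 2 for every rule and every density.

### 5.2 Networks above the threshold

A procedure that ignores the data can have short intervals, so a lower bound must require some ability to find communities. We use a *planted model*. Draw $t_i$ independently and uniformly from $[-1,1]$. Given $t$, the edges are independent Bernoulli variables with means
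$$\bar M_{ij}=\rho/2+\delta\,t_it_j\mathbf 1\{i\ne j\},\qquad\delta=\lambda\sqrt{\rho/n}.$$
The sign of $t_i$ is the community of node $i$. The constant $\lambda$ may be arbitrarily large. It sets the ratio of the signal eigenvalue to the noise level $\sqrt d$.

**Theorem 2.** *Fix $\lambda,\tau>0$, and suppose $\Xi\ge1$. Consider any randomized function of $A$ that returns two nonempty communities, coded by $\hat z\in\{\pm1\}^n$, and intervals for the four $B_{k\ell}$. Suppose their simultaneous, unconditional coverage is at least $1-\alpha-o(1)$, uniformly over Bernoulli networks with*
$$\max_e|M_e-\rho/2|\le\rho n^{-1/D}/2 . \tag{5}$$
*Then, in the planted model,*
$$\mathrm P\Big(\text{some interval has length at least }\frac{\tau\,\Xi}{64\lambda}\cdot\frac{\sqrt\rho}n\Big)\ge\mathrm P\big(|\langle\hat z,t\rangle|\ge\tau n\big)-3\alpha-o(1).$$

The networks in (5) satisfy Assumption 2 with $c_0=1/8$ for large $n$. They satisfy Assumption 1 with $L=1$: use one ball when $r\ge n^{-1/D}$, and $n$ balls otherwise. They are also Hölder networks when $D=q/\beta$. Indeed, on a grid of spacing at least $n^{-1/q}$, the array $M/\rho$ is $\beta$-Hölder with constant one, and so extends to such a function.

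**Corollary 1.** *There are a constant $\lambda_0$ and a 2-stable rule such that $\mathrm P(|\langle\hat z,t\rangle|\ge n/4)\to1$ in the planted model, for each fixed $\lambda\ge\lambda_0$ and $d\ge4\lambda^2$. For this rule, the intervals of half-length $(1+\Xi)\sqrt\rho\,\log^5n/n$ around the estimates of $B_{k\ell}$ from Theorem 1(a) have simultaneous coverage tending to one under Assumption 1.*

So let $d=n^a$ with $a\in(0,1]$, and $\alpha<1/3$. Reliable detection of the planted communities is compatible with valid intervals of length $O(\sqrt\rho/n)$ if $a<1/2+2/D$, and incompatible if $a>1/2+2/D$.

**Remark 3.** Some restriction on the rule is needed in Theorem 1(a). Let $\rho=1$ and $k=\lfloor n^{1-2/D}\rfloor$. Compare $M\equiv1/2$ with the matrix in which the entries of the first $k$ columns are instead drawn independently and uniformly from $\{1/4,3/4\}$. Both satisfy our assumptions, and they give a binary $A$ the same law. Let community 1 be the half of the nodes with the largest $\sum_{j\le k}Y_{ij}$. In the second model, $\mathrm E[M_{ij}-1/2\mid Y]$ is a positive constant times $Y_{ij}-\mathrm EY_{ij}$ for $j\le k$. Hence some $B_{1\ell}$ differs from $1/2$ by order $\sqrt k/n$, and no estimator attains the rate $1/n$.

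## 6 Discussion

For stable rules and bounded edges, a latent dimension below four can replace knowledge of the edge distribution at every density. In higher dimensions, sparsity must make up the difference, and Theorem 2 shows that no other method avoids this.

Several questions remain. Our bounds leave a logarithmic gap at the threshold, and the lower bound is proved only for directed networks. We know no polynomial-time algorithm for cluster matching; flow matching is efficient but requires a noisier rule. The exponent for arbitrary rules in Theorem 1(c) may not be sharp. Finally, the guarantees are asymptotic, and we have not studied their accuracy in small networks.

# Supplement

## S1 Proofs

Constants $C$ depend only on $D,L,c_0,K,\gamma$, and $n$ is large.

### S1.1 Tools

We use Bernstein's inequality in the following form. A sum of independent centered variables, bounded by $b$ and with total variance $v$, has modulus at most $C(\sqrt{vx}+bx)$ with probability at least $1-2e^{-x}$.

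**Lemma S1.** *Let the $Y_e$ be independent, and let $\xi_e=\xi_e(Y_e)$ be centered. If $O$ is the output of a $\kappa$-stable rule and $|w_e(O)|\le1$, then*
$$\mathrm E\Big|\sum_ew_e(O)\xi_e\Big|\le\Big(\sum_e\mathrm E\xi_e^2\Big)^{1/2}+\frac\kappa{\sqrt d}\sum_e\mathrm E|\xi_e| .$$

*Proof.* Order the dyads, and put $\mu_e=\mathrm E[\xi_e\mid O,(Y_f)_{f<e}]$. The terms $w_e(\xi_e-\mu_e)$ are martingale differences, so their sum has second moment at most $\sum_e\mathrm E\xi_e^2$. By Jensen's inequality, $\mathrm E|\mu_e|\le\mathrm E\,|\mathrm E[\xi_e\mid O,Y_{-e}]|$.

Fix $Y_{-e}$, and let $\Pi_y$ be the law of $O$ when $Y_e=y$. The two numbers $\mathrm P(Y_e=y)\xi_e(y)$ are opposite, with modulus $\mathrm E|\xi_e|/2$. Given $Y_{-e}$, the last expectation is therefore $\mathrm E|\xi_e|\,\mathrm{TV}(\Pi_0,\Pi_1)\le\mathrm E|\xi_e|\,\kappa/\sqrt d$. ∎

**Lemma S2.** *Under Assumption 1, for $m\le\sqrt n$, the rows of $M$ can be partitioned into groups of $m+1$ to $2m+1$ rows with*
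$$\sum_G|G|\operatorname{diam}(G)^2\le Cn^2\rho^2(m/n)^{2/D}.$$

*Proof.* Let $r_0$ be the smallest integer power of two that is at least $(m/n)^{1/D}$. For $r=r_0,2r_0,\dots,1$ in turn, assign the ungrouped rows to covering balls of radius $r\rho\sqrt n$. Form as many groups of size $m+1$ as possible within each ball. At most $mLr^{-D}$ rows remain after this stage.

At $r=1$ we use a single ball, and add the at most $m$ remaining rows to one existing group. Dividing the sum by $n\rho^2$ gives at most
$$4nr_0^2+\sum_{r>r_0}4r^2\,mL(r/2)^{-D}+(2m+1)\le Cnr_0^2,$$
because $D>2$ and $m\le nr_0^D$. ∎

### S1.2 Proof of Proposition 1

Since $p(y\mid x)$ is affine in $x$, we have $\mathrm P(Y_e=y)=p(y\mid M_e)$. Writing $b_y=(1-2\gamma)(2y-1)$ for its slope,
$$\mathrm E[\zeta(A_e,y)g(A_e)p(y\mid A_e)]=b_y\,\mathrm Eg(A_e),\qquad \mathrm E[(A_e-M_e)p(y\mid A_e)]=b_y\operatorname{Var}(A_e).$$
Division by $p(y\mid M_e)$ gives (1), and also $\mathrm E[A_e-M_e\mid Y_e]=\zeta(M_e,Y_e)\operatorname{Var}(A_e)$. Now (2) follows from
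$$\mathrm E(A_e-a)(A_e-a')=\operatorname{Var}(A_e)+(M_e-a)(M_e-a').\qquad∎$$

### S1.3 Proof of Proposition 2

For a matching $W$, let
$$\mathcal H(W)=\sum_{i,i'}W_{ii'}\|M_i-M_{i'}\|^2=2\|M\|^2-2\langle M,WM\rangle\le n^2\rho^2 .$$

*Reduction to $\mathcal H$.* Fix a set $N$ with $m\le|N|\le2m$. Call column $j$ bad for $N$ if $N\times\{j\}$ contains fewer than $\gamma m/2$ dyads of fold 2 or of fold 3. Columns are bad independently, each with probability at most $2e^{-\gamma m/8}$. The probability that some $N$ has $m$ bad columns is thus at most
$$(n+1)^{2m}(2ne^{-\gamma m/8})^m\to0 .$$
Always $|\Delta_e|,|\Delta'_e|\le\rho$. If $j$ is not bad for $N_i$, Jensen's inequality gives $\Delta_{ij}^2\le(4/\gamma)\sum_{i'}\hat W_{ii'}(M_{i'j}-M_{ij})^2$, and likewise for $\Delta'$. With probability tending to one, therefore,
$$H^2\le C\{\mathcal H(\hat W)+mn\rho^2\}.$$

Let $W^*$ be built from the partition in Lemma S2. For flow matching, link each node to the next $m$ nodes in a cyclic order of its group. Both $\mathcal H(W^*)$ and $mn\rho^2$ are at most
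$$Cn^2\rho^2(m/n)^{2/D}=C\rho n^{3/2}\,\Xi m^{2/D}.$$
It remains to compare $\hat W$ with $W^*$. The $X_e$ are independent and lie in $[0,1/\gamma]$, with mean $M_e$ and second moment at most $\rho/\gamma$.

*Flow matching.* By Bernstein's inequality, with probability tending to one,
$$\max_{i\ne i'}|\langle X_i,X_{i'}\rangle-\langle M_i,M_{i'}\rangle|\le C(\rho\sqrt{n\log n}+\log n).$$
Since $\hat W$ maximizes (3),
$$\mathcal H(\hat W)\le\mathcal H(W^*)+C(\rho n^{3/2}\sqrt{\log n}+n\log n).$$
As $\mathcal H\le n^2\rho^2$, the last term can be replaced by $\min(n\log n,n^2\rho^2)\le\rho n^{3/2}\sqrt{\log n}$.

*Cluster matching.* Put $U=X-M$. Here $W$ is symmetric, so (3) equals
$$\|M\|^2+2\langle M,U\rangle-\tfrac12\mathcal H(W)-2\langle(I-W)M,U\rangle+\sum_{G,j}\Gamma_{Gj},$$
where $\Gamma_{Gj}=(|G|-1)^{-1}\sum_{i\ne i'\in G}U_{ij}U_{i'j}$. The first two terms do not depend on $W$. There are at most $n^n$ partitions, so Bernstein bounds with $x=2n\log n$ hold for all of them at once, with probability tending to one.

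The entries of $(I-W)M$ are bounded by $\rho$, and $\|(I-W)M\|^2\le\mathcal H(W)$. Hence
$$2|\langle(I-W)M,U\rangle|\le C\big(\sqrt{\rho\,\mathcal H(W)x}+\rho x\big)\le\tfrac14\mathcal H(W)+C\rho x .$$

For a fixed $G$ and $j$, the mean of $\gamma\sum_{i\in G}X_{ij}$ is at most $m\rho$. Chernoff's bound gives
$$\mathrm P\Big(\sum_{i\in G}X_{ij}>\Lambda\Big)\le\exp\{(e-1)m\rho-\gamma\Lambda\}\le n^{-10}.$$
In particular, $W^*$ meets the requirement of Section 3.2 with probability tending to one.

Let $\tilde\Gamma_{Gj}=\Gamma_{Gj}\mathbf 1\{\sum_{i\in G}X_{ij}\le\Lambda\}$. We have $\mathrm E\Gamma_{Gj}=0$ and $\mathrm E\Gamma_{Gj}^2\le C\rho^2$. It follows that $|\mathrm E\tilde\Gamma_{Gj}|\le C\rho n^{-5}$. Also $|\tilde\Gamma_{Gj}|\le(\Lambda+3m\rho)^2/m\le C\Lambda^2/m$. Each partition has at most $n^2/m$ such terms, and they are independent. Thus
$$\Big|\sum_{G,j}\tilde\Gamma_{Gj}\Big|\le C\big(\rho n\sqrt{x/m}+\Lambda^2x/m\big).$$
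For both $\hat W$ and $W^*$ we have $\Gamma=\tilde\Gamma$. Comparing their values of (3) yields
$$\mathcal H(\hat W)\le3\mathcal H(W^*)+C\Big\{\rho n^{3/2}\sqrt{\frac{\log n}m}+(1+m\rho)\rho n\log n+\frac{n\log^3n}m\Big\}.$$
As before, the last term can be replaced by its geometric mean with $n^2\rho^2$, which is $\rho n^{3/2}\sqrt{\log^3n/m}$. ∎

### S1.4 Proof of Proposition 3

(a) Given the earlier answers, changing one entry of $Y$ shifts one coordinate of the next answer by at most one. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $T/(2s^2d)$. Pinsker's inequality gives the claim.

(b) Changing one entry multiplies each output probability by at least $e^{-\kappa/\sqrt d}$. The total variation distance is then at most $1-e^{-\kappa/\sqrt d}\le\kappa/\sqrt d$. Each of the at most $K^n$ labelings that violate the stated inequality has probability at most $e^{-n(1+\log K)}$. ∎

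### S1.5 Proof of Theorem 1

Multiply $w$ by $c_0^2n^2$, so that $|w_e|\le1$ and $\sum_ew_e^2\ge c_0^4n^2$. The target scale becomes $n\sqrt\rho$.

Write $\varepsilon=A-M$, $V=P-M$ and $V'=P'-M$. On fold 0, let $\zeta_e=\zeta(A_e,Y_e)$ and $\bar\zeta_e=\zeta(M_e,Y_e)$. Elsewhere set both to zero. Then $A_e^{(\mathrm{te})}-M_e=\psi_e+r_e$, where
$$\psi_e=\varepsilon_e(1-\zeta_e\varepsilon_e),\qquad r_e=\zeta_e\{\varepsilon_e(V_e+V_e')-V_eV'_e\}.$$
We have $p(1\mid x)\ge\gamma\rho$, $p(0\mid x)\ge\gamma$ and $p(1\mid M_e)\le\rho$. On fold 0, these give
$$1-\zeta_e\varepsilon_e=\frac{p(Y_e\mid M_e)}{p(Y_e\mid A_e)}\le\frac1\gamma,\qquad|\zeta_e\varepsilon_e|\le\frac1\gamma,\qquad\mathrm E\bar\zeta_e^2\le\mathrm E\zeta_e^2\le\frac1{\gamma^2\rho}. \tag{S1}$$

*The leading term.* Let $\mathcal F=\sigma(F,Y,\hat z,u)$. Given $\mathcal F$, the $\psi_e$ are independent and bounded by $1/\gamma$. They are centered, by (2). On fold 0,
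$$\mathrm E[\psi_e^2\mid Y_e=y]=\mathrm E\Big[\varepsilon_e^2\,\frac{p(y\mid M_e)}{p(y\mid A_e)}\Big]\in\big[p(y\mid M_e)\operatorname{Var}(A_e),\ \rho/\gamma\big].$$
On the other folds the conditional variance is $\operatorname{Var}(A_e)$. Hence
$$\sigma^2:=\sum_ew_e^2\,\mathrm E[\psi_e^2\mid\mathcal F]\le n^2\rho/\gamma .$$

Under Assumption 2, each off-diagonal conditional variance is at least $\gamma c_0\rho^2$, and at least $\gamma c_0\rho$ if $Y_e=0$. With probability tending to one, $Y$ contains at most $2\rho n^2$ ones. Use the first bound if $\rho>c_0^4/4$, and the second otherwise. In both cases $\sigma^2\ge n^2\rho/C\to\infty$.

By the Berry–Esseen theorem, $\sum_ew_e\psi_e/\sigma$ is asymptotically standard normal given $\mathcal F$, in probability. Moreover $\sum_ew_e^2\psi_e^2/\sigma^2\to1$ in probability, because the numerator has conditional variance at most $\sigma^2/\gamma^2$.

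*The remainder.* In this part, all expectations are conditional on $\mathcal G$. Given $\mathcal G$, three objects are independent: $V$; $V'$; and the collection formed by the fold-0 edges, $Y$ and $(\hat z,u)$.

Write $V=\Delta+\nu$ and $V'=\Delta'+\nu'$. The array $\nu$ is a linear image of the independent errors on fold 2. The matrix of this map is nonnegative, with row sums at most one. Each dyad enters at most $2m$ averages, with weight at most $2/(\gamma m)$, so the column sums are at most $4/\gamma$. Its operator norm is therefore bounded. For any fixed array $c$,
$$\mathrm E\nu_e^2\le C\rho/m,\qquad\mathrm E\langle c,\nu\rangle^2\le C\rho\|c\|^2, \tag{S2}$$
and likewise for $\nu'$. With $\mathcal E^2=H^2+n^2\rho/m$, we get $\mathrm E\|V\|^2+\mathrm E\|V'\|^2\le C\mathcal E^2$.

Now $\sum_ew_er_e=S_1-S_2-S_3-S_4-S_5$, where
$$S_1=\sum w_e\zeta_e\varepsilon_e(V_e+V'_e),\qquad S_2=\sum w_e\zeta_eV'_e\nu_e,\qquad S_3=\sum w_e\zeta_e\Delta_e\nu'_e,$$
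$$S_4=\sum w_e(\zeta_e-\bar\zeta_e)\Delta_e\Delta'_e,\qquad S_5=\sum w_e\xi_e,\qquad\xi_e=\bar\zeta_e\Delta_e\Delta'_e .$$
Given $(Y,\hat z,u,V,V')$, the terms of $S_1$ are independent, and they are centered by (1). The same is true of $S_4$. So (S1) gives $\mathrm ES_1^2\le C\mathcal E^2$ and $\mathrm ES_4^2\le C\rho H^2$.

For $S_2$, condition on everything except fold 2, and use (S2) and then (S1):
$$\mathrm ES_2^2\le C\rho\sum_e\mathrm E\zeta_e^2\,\mathrm EV_e'^2\le C\mathcal E^2 .$$
The same argument, with fold 3, bounds $S_3$. Since $\mathrm EV_e'^2\le C\rho$, (S1) also gives $\mathrm E\|r\|^2\le C\mathcal E^2$.

The $\xi_e$ are centered functions of the independent $Y_e$. They satisfy
$$\mathrm E|\xi_e|\le2|\Delta_e\Delta_e'|,\qquad\mathrm E\xi_e^2\le C\Delta_e^2\Delta_e'^2/\rho,\qquad|\xi_e|\le C|\Delta_e\Delta'_e|/\rho .$$
For a $\kappa$-stable rule, Lemma S1 yields
$$\mathrm E|S_5|\le CH+\kappa H^2/\sqrt d . \tag{S3}$$
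For an arbitrary rule, $|S_5|\le K^2\max_{I,J}|\sum_{e\in I\times J}\xi_e|$, where $I$ and $J$ range over sets of nodes. Apply Bernstein's inequality with $x=2n$ to these $4^n$ sums. With probability tending to one,
$$|S_5|\le C\Big\{\Big(\frac n\rho\sum_e\Delta_e^2\Delta_e'^2\Big)^{1/2}+\frac n\rho\max_e|\Delta_e\Delta'_e|\Big\}\le C(\sqrt{n\rho}\,H+n\rho). \tag{S4}$$

*Conclusion.* In all three cases $m\to\infty$. Also $h_n/\sqrt n\to0$, because $\Xi m^{2/D}/\sqrt n=\rho(m/n)^{2/D}$. By Proposition 2, $\mathcal E=o_p(n\sqrt\rho)$. Hence $S_1,\dots,S_4$, $\|r\|$ and $\|V\|$ are all $o_p(n\sqrt\rho)$.

For a stable rule, (S3) and Proposition 2 give $S_5=n\sqrt\rho\,\{o_p(1)+O_p(\kappa h_n)\}$. In case (a),
$$\kappa h_n\le C\big\{\Xi\kappa^3\log^4n+(\log n)^{-1/2}+n^{-1/8}\log^5n\big\}.$$
Together with $\sigma^2\le n^2\rho/\gamma$, this proves (4). Under the degree condition the bound tends to zero. In case (b),
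$$\kappa h_n\le C\{\Xi\log n+(\log n)^{-1/2}\}\to0 .$$
In case (c), $\rho\sqrt n\le\sqrt m/\log^2n$ and $m(m/n)^{2/D}\le C$. With probability tending to one, therefore,
$$H^2/n\le C\big\{(\log n)^{-4}+(\log n)^{-1/2}+(\rho+m^2/n)\log n\big\}\to0,$$
where we used $D>2$. Since $\rho\to0$, (S4) gives $S_5=o_p(n\sqrt\rho)$.

In each case, then, $\hat\theta-\theta=\sum_ew_e\psi_e+o_p(\sigma)$. Because $A^{(\mathrm{te})}-P=\psi+r-V$, the triangle inequality gives $\hat\sigma/\sigma\to1$ in probability. By Markov's inequality, an event of vanishing probability also has vanishing conditional probability given $\mathcal F$, in probability. So the coverage given $\mathcal F$ tends to $1-\alpha$ in probability, and hence in $L^1$. Averaging over $F$ completes the proof.

For Remark 2, we have $\nu=\nu'=0$ and may take $\mathcal E=H=o_p(n\sqrt\rho)$. The first bound in (S4) is $o_p(n\sqrt\rho+\sqrt n)$, which suffices since $\rho\ge1/n$. ∎

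### S1.6 Proof of Theorem 2

We construct three priors on the set (5). All three give $A$ its planted law, but they disagree about the selected parameter.

*The priors.* Let $\eta=\rho n^{-1/D}/4$ and $a_i=(1-t_i^2)/2$. Since $\Xi\ge1$, we have $\delta/\eta\le4\lambda n^{-1/4}\to0$. For $i\ne j$, put
$$v^{(0)}_{ij}=\eta^2,\qquad v^{(1)}_{ij}=\eta^2(1+a_it_j),\qquad v^{(2)}_{ij}=\eta^2(1+a_jt_i),$$
and let $v^{(k)}_{ii}=0$. Under prior $k$, draw $t$ and set $M_e^{(k)}=\bar M_e\pm(v_e^{(k)})^{1/2}$, with independent fair signs. These matrices satisfy (5) for large $n$. A mixture of Bernoulli laws is Bernoulli, so $(t,A)$ has the planted law under each prior.

Couple the three experiments as follows. First draw $(t,A)$ and run the procedure. Then draw each $M^{(k)}$ independently from its conditional law given $(t,A)$. By Bayes' rule, its entries are conditionally independent, with variances at most $2\eta^2$ and means
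$$\bar M_e+v_e^{(k)}g_e,\qquad g_e=\frac{A_e-\bar M_e}{\bar M_e(1-\bar M_e)} .$$

Let $\mathcal L(t)$ be the planted log-likelihood. Let $\mathcal D=\sum_i\hat z_ia_i\,\partial/\partial t_i$, with $A$ and $\hat z$ held fixed. Then
$$\mathcal D\mathcal L=\delta\sum_{i\ne j}(\hat z_ia_it_j+\hat z_ja_jt_i)\,g_{ij}.$$
Chebyshev's inequality, applied given $(t,A,\hat z)$, shows that
$$\Sigma:=\sum_{i,j}\hat z_i\big(M^{(1)}_{ij}-M^{(0)}_{ij}\big)+\sum_{i,j}\hat z_j\big(M^{(2)}_{ij}-M^{(0)}_{ij}\big)=\frac{\eta^2}\delta\,\mathcal D\mathcal L+O_p(n\eta). \tag{S5}$$

*Detection forces overfitting.* Let $J=\mathcal D\mathcal L-\langle\hat z,t\rangle$. Given $(A,\hat z)$, the density of $t$ is proportional to $e^{\mathcal L}$ on $[-1,1]^n$. Since $a_i$ vanishes at $t_i=\pm1$, every smooth $f$ satisfies
$$\int\sum_i\frac{\partial}{\partial t_i}\big(\hat z_ia_ife^{\mathcal L}\big)\,dt=0 .$$
As $\partial a_i/\partial t_i=-t_i$, this says that $\mathrm E[\mathcal Df+fJ]=0$. Taking $f=J$,
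$$\mathrm EJ^2=\mathrm E\sum_ia_i-\mathrm E\,\mathcal D^2\mathcal L,\qquad\mathcal D^2\mathcal L=\sum_e\big\{g_e\,\mathcal D^2\bar M_e-g_e^2(\mathcal D\bar M_e)^2\big\}.$$
Whatever the value of $\hat z$, we have $|\mathcal D\bar M_e|\le\delta$ and $|\mathcal D^2\bar M_e|\le2\delta$. Also $\mathrm E|g_e|=2$ and $\mathrm Eg_e^2\le16/\rho$. Hence
$$\mathrm EJ^2\le n+4\delta n^2+16\lambda^2n=o(n^2).$$
Combining this with (S5) and $\delta/\eta\to0$,
$$\Sigma=\frac{\eta^2}\delta\{\langle\hat z,t\rangle+o_p(n)\}.$$

*Conclusion.* With probability at least $1-3\alpha-o(1)$, the reported intervals cover the block means of all three matrices $M^{(k)}$. On this event $|\Sigma|\le2n^2\ell_{\max}$, where $\ell_{\max}$ is the largest length. If also $|\langle\hat z,t\rangle|\ge\tau n$, then outside an event of vanishing probability,
$$\ell_{\max}\ge\frac{\tau\eta^2}{4n\delta}=\frac{\tau\,\Xi}{64\lambda}\cdot\frac{\sqrt\rho}n .\qquad∎$$

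### S1.7 Proof of Corollary 1

Let $b=(1-2\gamma)(1-3\gamma)$ and $Q(z,Y)=\sum_{i,j}z_iz_j(Y_{ij}-\gamma\rho-b\rho/2)$. Apply Proposition 3(b) with $\kappa=2$, over the $z\in\{\pm1\}^n$ with both communities of size at least $n/4$. In the planted model, Bernstein's inequality with $x=2n$ gives
$$\max_z|Q(z,Y)-b\delta\langle z,t\rangle^2|\le Cn\sqrt d$$
with probability tending to one.

With probability tending to one, the labeling $\operatorname{sign}(t)$ is allowed, and its inner product with $t$ is $n/2+o_p(n)$. Since $\delta n^2=\lambda n\sqrt d$,
$$\langle\hat z,t\rangle^2/n^2\ge1/4-C/\lambda-o_p(1).$$
This exceeds $1/16$ when $\lambda$ is large. The coverage statement follows by applying (4) to each of the four $B_{k\ell}$. ∎

## S2 Undirected networks and networks without self-loops

Our assumptions permit $A_{ii}=0$. Zeroing the diagonal of $M$ moves each row by at most $\rho$, and so changes only $L$. Indeed, for $r\ge2n^{-1/2}$ use the original cover at $r/2$, and otherwise use $n\le4r^{-D}$ balls.

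Theorem 1 also holds for undirected networks. Take $A$, $F$, $Y$ and $u$ to be symmetric, with independence across the dyads $i\le j$, and let stability refer to changing one such dyad. In $\hat\theta$ and $\hat\sigma^2$, sum over $i\le j$, with $w_{ij}$ doubled for $i<j$. The proofs need four changes.

1. For a fixed set $N$, only the columns $j\notin N$ are independent. Counting the other columns as bad raises the bound on bad columns from $m$ to $3m$.
2. In $\langle X_i,X_{i'}\rangle$, the terms with $j\notin\{i,i'\}$ are independent, and the other two are bounded.
3. Order the groups of a partition. The $\tilde\Gamma_{Gj}$ with $j$ in a later group than $G$ are independent, as are those with $j$ in an earlier group. The $n$ terms with $j\in G$ contribute at most $Cn\Lambda^2/m$, which is already within the bound.
4. In $\langle(I-W)M,U\rangle$ and in (S2), each independent variable appears in at most two positions. This at most doubles the variance bounds and the bounds on the summands.

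Only the constants are affected.
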